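# On Overcoming Gaps with Elitist Selection and Isotropic Mutations: A Proof by Double Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jägersküpper (2005) proved lower bounds on the number of isotropic mutations that the (1+λ) evolution strategy needs to cross a gap of size $\Delta\le 1/3$ in the functions Gap and Cliff on $\mathbb{R}^n$, when it starts on the outer side of the gap. The expected number is exponential if $\Delta=\Omega(n^\phi/n)$ for a constant $\phi>0$, and it is polynomial only if $\Delta=O(\log n/n)$. We derive both theorems from a single bound, $\mathrm{e}^{n\Delta-1}$, which holds for every $n$, every $\lambda$ and every step-length adaptation. The proof averages over the position of the parent and uses the fact that translations preserve volume. It needs no density, no estimate for spherical caps and no optimal step length.

## 1 Introduction

The (1+λ) evolution strategy, or (1+λ) ES, minimizes a function $f\colon\mathbb{R}^n\to\mathbb{R}$ while storing one point $\boldsymbol c$. In each step it creates $\lambda$ mutants by adding random vectors to $\boldsymbol c$. It moves to a best mutant unless that mutant is worse than $\boldsymbol c$. Under this *elitist* selection a region of bad points cannot be walked through, so it must be crossed by a single mutation. We ask how long one has to wait for such a mutation.

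Our argument is most easily seen on bit strings. In the minimization version of the Jump function of Droste, Jansen, and Wegener (2002), the non-global local optima are the strings with exactly $k$ ones, and the only better string is $0^n$. Suppose that a mutation flips a random set of positions whose distribution is invariant under permutations. By symmetry, all $\binom nk$ local optima have the same probability $p$ of being mutated into $0^n$. However, any fixed set of positions does this for at most one of them. Hence $\binom nk\,p\le1$. This bound is well known (cf. Doerr and Rajabi (2022)). What matters here is that we never had to find the best mutation strength: we compared the number of targets with the number of equivalent starting points.

The purpose of this note is to do the same in $\mathbb{R}^n$, with volumes in place of cardinalities. This gives a short proof of Theorems 1 and 2 of Jägersküpper (2005) under their original assumptions.

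The original proof fixes the parent and examines the mutation vector, in two stages. First, for each step length, the successful mutants are described as a spherical cap, and the step length that maximizes the relative size of this cap is computed. Second, the cap is measured by integrating the density of one coordinate of a random unit vector. That density and the asymptotics of its normalizing constant come from Jägersküpper (2003); see Jägersküpper (2006) for a broad treatment of isotropic mutations. The exponential and the superpolynomial bounds are obtained by separate calculations.

Known tools shorten both stages. For the first, one may let every mutation take the best length along its direction, as in the hit-and-run comparison of Akimoto, Auger, and Glasmachers (2018), who follow Jägersküpper. (Their own conclusion, that the expected logarithmic progress is at most $1/n$, is too weak for our purpose, since Markov's inequality turns it only into a probability bound of order $1/(n\Delta)$.) For the second, one may use the cap bound of Ball (1997, Lemma 2.2) and Tkocz (2012), which is proved by enclosing the cone over the cap in a suitably placed ball. This combination is the simplest earlier route that we know. It still has to determine the set of successful directions and then measure it. The proof below has neither stage, and its only geometric inequality is the triangle inequality.

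Double counting is of course classical, and transition probabilities are bounded by ratios of set sizes in bottleneck arguments for Markov chains, for example by Jerrum (1992). We do not claim that principle, nor the exponential decay of the hitting probability, as new. Our contribution is the direct proof.

Sections 2 and 3 describe the algorithm and the functions. The proof occupies Sections 4 and 5, and the two theorems are read off in Sections 6 and 7. Section 7 also contains a supplement, not needed for the lower bounds, which shows that the polynomial degree we obtain is best possible. Section 8 concludes.

## 2 Preliminaries

We write $|\boldsymbol x|$ for the Euclidean norm and $\operatorname{vol}$ for Lebesgue measure on $\mathbb{R}^n$, normalized so that a ball of radius $r$ has volume $r^n$. Asymptotic notation refers to $n\to\infty$. A quantity is **exponentially large** if it is $\exp(\Omega(n^\varepsilon))$ for a constant $\varepsilon>0$, and **exponentially small** if it is at most $\exp(-\Omega(n^\varepsilon))$.

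A random vector $\boldsymbol m$ is **isotropic** if its distribution is invariant under orthogonal maps. This is the case whenever its direction is uniformly distributed and independent of its length, which is the definition in Jägersküpper (2005).

We number the mutations of a run consecutively, across all steps. Mutation $i$ turns its parent $\boldsymbol c_i$ into the mutant $\boldsymbol c_i+\boldsymbol m_i$. The ES **uses isotropic mutations** if each $\boldsymbol m_i$ is isotropic conditionally on the history before it, which includes $\boldsymbol c_i$. The distribution of the length may depend on this history in any way. In particular, Gaussian mutations controlled by the 1/5-rule or by σ-self-adaptation are allowed.

## 3 Function Scenario

Let $\Delta=\Delta(n)\in(0,1/3]$. The two functions are

$$
\mathrm{Gap}^\Delta(\boldsymbol x):=\begin{cases}2&\text{if }1-\Delta\le|\boldsymbol x|<1,\\ |\boldsymbol x|&\text{otherwise,}\end{cases}
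\qquad
\mathrm{Cliff}^\Delta(\boldsymbol x):=\begin{cases}|\boldsymbol x|+\Delta&\text{if }|\boldsymbol x|<1-\Delta,\\ |\boldsymbol x|&\text{otherwise.}\end{cases}
$$

For both, the target is the ball $B:=\{\boldsymbol x : |\boldsymbol x|<1-\Delta\}$. The search starts anywhere in the outer region $R$, where

$$
R:=\{\boldsymbol x: |\boldsymbol x|\ge1\}\ \text{ for Gap},\qquad R:=\{\boldsymbol x: |\boldsymbol x|\ge1-\Delta\}\ \text{ for Cliff}.
$$

Each function equals $|\boldsymbol x|$ on its outer region.

Let $T\in\{1,2,\dots,\infty\}$ be the index of the first mutation whose mutant lies in $B$ and is selected. At least $T$ function evaluations are made before the current search point is in $B$.

## 4 Lower-Bound Argument

Call a mutation of $\boldsymbol c\in R$ into $\boldsymbol c'$ a *leap* if

$$|\boldsymbol c'|\le(1-\Delta)\,|\boldsymbol c|.$$

The search can leave $R$ only by a leap. Indeed, let $\boldsymbol c\in R$ and $\boldsymbol c'\notin R$, and suppose that $f(\boldsymbol c')\le f(\boldsymbol c)=|\boldsymbol c|$. There are three cases.

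1. If $\boldsymbol c'\in B$ and $|\boldsymbol c|\ge1$, then $|\boldsymbol c'|<1-\Delta\le(1-\Delta)|\boldsymbol c|$.
2. If $\boldsymbol c'\in B$ and $|\boldsymbol c|<1$, then $f$ is Cliff, so $|\boldsymbol c'|\le|\boldsymbol c|-\Delta\le(1-\Delta)|\boldsymbol c|$.
3. If $\boldsymbol c'\notin B$, then $f$ is Gap and $|\boldsymbol c|\ge f(\boldsymbol c')=2$, so $|\boldsymbol c'|<1\le(1-\Delta)|\boldsymbol c|$.

As $B$ and $R$ are disjoint, $T\le t$ requires a leap among the first $t$ mutations. Suppose that, given any history, the next mutation is a leap with probability at most $p\in(0,1]$. Then $\mathsf P\{T>t\}\ge(1-p)^t$ for every integer $t\ge0$, and so

$$
\mathsf P\{T\le t\}\le tp
\qquad\text{and}\qquad
\mathsf E[T]=\sum_{t\ge0}\mathsf P\{T>t\}\ge\frac1p. \tag{1}
$$

Since $T\ge1$, both inequalities also hold for $p>1$.

## 5 Hitting Probabilities

It remains to bound $q:=\mathsf P\{|\boldsymbol c+\boldsymbol m|\le(1-\Delta)|\boldsymbol c|\}$ for a fixed $\boldsymbol c\ne\boldsymbol 0$ and an isotropic $\boldsymbol m$. Dividing both vectors by $|\boldsymbol c|$, we may assume $|\boldsymbol c|=1$. By isotropy, $q$ is then the same for every parent on the unit sphere.

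Thicken both this sphere and the target by $1/n$:

$$
S:=\{\boldsymbol x: 1\le|\boldsymbol x|\le1+1/n\},\qquad K:=\{\boldsymbol x: |\boldsymbol x|\le1-\Delta+1/n\}.
$$

Every $\boldsymbol x\in S$ is within $1/n$ of a unit vector, so the triangle inequality gives $\mathsf P\{\boldsymbol x+\boldsymbol m\in K\}\ge q$. Moreover, $\operatorname{vol}(S)=(1+1/n)^n-1\ge1$. Exchanging integral and expectation, we get

$$
q\;\le\;\int_S\mathsf P\{\boldsymbol x+\boldsymbol m\in K\}\,\mathrm{d}\!\operatorname{vol}(\boldsymbol x)
\;=\;\mathsf E\big[\operatorname{vol}\big(S\cap(K-\boldsymbol m)\big)\big]
\;\le\;\operatorname{vol}(K).
$$

This proves the following lemma.

**Lemma 1** *For every $n\ge1$, every $\boldsymbol c\in\mathbb{R}^n\setminus\{\boldsymbol 0\}$, every isotropic $\boldsymbol m$ and every $\Delta\in[0,1]$,*

$$
\mathsf P\{|\boldsymbol c+\boldsymbol m|\le(1-\Delta)|\boldsymbol c|\}\;\le\;(1-\Delta+1/n)^n\;\le\;\mathrm{e}^{1-n\Delta}.
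$$

## 6 Exponential Lower Bound

Lemma 1, applied conditionally on the history, allows us to take $p=\mathrm{e}^{1-n\Delta}$ in (1). The result contains Theorem 1 of Jägersküpper (2005).

**Theorem 1** *Let $n,\lambda\ge1$ and $0<\Delta\le1/3$. For a (1+λ) ES that uses isotropic mutations and starts in $R$, on either $\mathrm{Gap}^\Delta$ or $\mathrm{Cliff}^\Delta$,*

$$
\mathsf E[T]\ge\mathrm{e}^{n\Delta-1}
\qquad\text{and}\qquad
\mathsf P\{T\le t\}\le t\,\mathrm{e}^{1-n\Delta}\quad\text{for all }t\in\mathbb N.
$$

*In particular, if $\Delta(n)=\Omega(n^\phi/n)$ for a constant $\phi>0$, then $\mathsf E[T]$ is exponentially large, and $\mathsf P\{T\le t\}$ is exponentially small for every $t=n^{O(1)}$.*

## 7 Polynomial vs. Superpolynomial Runtime

The threshold needs no further estimate. Taking logarithms in Theorem 1 gives $n\Delta\le1+\ln\mathsf E[T]$. This yields Theorem 2 of Jägersküpper (2005), with the dependence of the degree on the gap size made explicit.

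**Theorem 2** *Under the assumptions of Theorem 1, $\mathsf E[T]$ is polynomially bounded in $n$ only if $\Delta(n)=O(\log n/n)$. More precisely, $\mathsf E[T]=O(n^k)$ implies $\Delta(n)\le(k\ln n+O(1))/n$, and $\Delta(n)\ge\kappa\ln n/n$ implies $\mathsf E[T]\ge n^\kappa/\mathrm{e}$.*

The proofs of both original theorems are now complete.

Jägersküpper also shows, conversely, that a well-chosen step length succeeds with inverse-polynomial probability when $\Delta=O(\log n/n)$. We add a proof of this fact which shows that the degree $\kappa$ cannot be improved. It uses the standard expansion of the squared norm of a Gaussian mutant, as in Lemma 2 of Akimoto et al. (2018).

Let $\Delta\le\kappa\ln n/n$ for a constant $\kappa>0$, let $\lambda=1$, and start on the unit sphere. Put

$$
\delta:=\frac{\Delta}{1-\Delta},\qquad a:=\sqrt{2n\delta}=O\big(\sqrt{\log n}\big).
$$

Mutate with $\boldsymbol m=(a|\boldsymbol c|/n)\boldsymbol Z$, where $\boldsymbol Z$ is a fresh standard Gaussian vector.

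Until $B$ is reached, elitism keeps $f(\boldsymbol c)\le1$. Thus $1-\Delta\le|\boldsymbol c|\le1$ and $f(\boldsymbol c)=|\boldsymbol c|$. For either function, a mutant with $|\boldsymbol c'|<|\boldsymbol c|-\Delta$ therefore lies in $B$ and is selected. Choose coordinates in which $\boldsymbol c=(-|\boldsymbol c|,0,\dots,0)$. Then

$$
\frac{|\boldsymbol c'|^2}{|\boldsymbol c|^2}=1-\frac{2aZ_1}{n}+\frac{a^2|\boldsymbol Z|^2}{n^2},
\qquad
\frac{(|\boldsymbol c|-\Delta)^2}{|\boldsymbol c|^2}\ge1-2\delta=1-\frac{a^2}{n}.
$$

So the mutation succeeds whenever $2Z_1>a+a|\boldsymbol Z|^2/n$. For large $n$, this inequality follows from the two independent events

$$
a+1\le Z_1\le a+2\qquad\text{and}\qquad Z_2^2+\dots+Z_n^2\le n,
$$

because together they give $a+a|\boldsymbol Z|^2/n\le2a+a(a+2)^2/n<2a+2\le 2Z_1$.

The first event has probability at least

$$
\frac{\mathrm{e}^{-(a+2)^2/2}}{\sqrt{2\pi}}=\frac{\mathrm{e}^{-n\delta-2a-2}}{\sqrt{2\pi}}\ge n^{-\kappa-o(1)}.
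$$

The probability of the second tends to $1/2$ by the central limit theorem. Hence every mutation up to time $T$ succeeds with conditional probability at least $n^{-\kappa-o(1)}$, and we obtain the following.

**Theorem 3** *Let $\kappa>0$ be a constant and $0<\Delta(n)\le\min\{1/3,\ \kappa\ln n/n\}$. Let the (1+1) ES start on the unit sphere and use Gaussian mutations with standard deviation $|\boldsymbol c|\sqrt{2\Delta/((1-\Delta)n)}$ in each coordinate. Then $\mathsf E[T]\le n^{\kappa+o(1)}$ on both $\mathrm{Gap}^\Delta$ and $\mathrm{Cliff}^\Delta$.*

A Gaussian mutation is a mixture of isotropic mutations of fixed lengths. For each parent, some fixed length therefore has at least the same success probability.

## 8 Discussion and Conclusion

The step length never enters the lower bound because $\operatorname{vol}(S\cap(K-\boldsymbol m))\le\operatorname{vol}(K)$ holds for each individual vector $\boldsymbol m$. Isotropy is used only once, to make all parents on a sphere equivalent.

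The short proof does not weaken the estimate. For a parent on the unit sphere, the upper estimate of the success probability in Section 7 of Jägersküpper (2005) amounts to $O(\sqrt n)\,(1-\Delta)^{n-3}$. For $\Delta\le1/3$, Lemma 1 gives at most $\mathrm{e}^{3/2}(1-\Delta)^n$. What our argument does not supply is the exact optimal step length, which the original calculation finds along the way.

Lemma 1 also applies to other landscapes, since the origin can be placed anywhere. If a measurable set lies in a ball of radius $r$ whose center is at distance $d>r$ from the parent, then an isotropic mutation hits it with probability at most $\mathrm{e}^{1-n(d-r)/d}$.

Finally, the step length in Theorem 3 is set using knowledge of $\Delta$ and $|\boldsymbol c|$. That theorem shows that no larger degree can hold for all adaptation rules. It makes no claim about whether the 1/5-rule or σ-self-adaptation crosses a small gap in polynomial time.
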